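# NEAR-OPTIMAL COMMUNICATION FOR FEDERATED NATURAL POLICY GRADIENT DIRECTIONS UNDER SHARED AND DRIFTING CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to polylogarithmic factors, the worst-case uplink needed to compute the directions of federated natural policy gradient (FedNPG) over a training run. At each update, $N\ge2$ agents hold positive semidefinite shares of an $n\times n$ curvature matrix and shares of $p$ gradient vectors. The server must apply the inverse of the pooled matrix to the pooled gradients. We assume that the pooled eigenvalues lie between $1$ and known bounds $\lambda_1\ge\dots\ge\lambda_n$, and that the matrix changes by at most a factor of two within any $T$ consecutive updates. With shared randomness, relative error at most $1/2$, and a bounded dynamic range of at least $n^{13}$, the cost per update for the busiest agent is

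$$\Psi=pn+\sum_{j=1}^n\min\Big\{\frac jT,\;p\sqrt{\lambda_j}\Big\}$$

bits, up to those factors. The upper bound is attained by FedNPG-ML, an interactive multilevel method that transmits random sketches and no eigenvectors. The lower bound holds for every randomised protocol, even with unlimited interaction, a free downlink and all inputs known in advance. For a flat spectrum, sharing and reusing curvature therefore save essentially nothing until it pays to send the whole matrix. For spectra $\lambda_j=(n/j)^a$ with $a\le2$, a natural gradient costs essentially the same as a plain one. The results concern arbitrary local data and do not address statistical error.

## 1 INTRODUCTION

Federated reinforcement learning lets a group of agents train one policy through a central server (CS) while their trajectories stay local. The natural policy gradient (NPG) corrects the gradient with the Fisher information matrix (FIM) (Kakade, 2001). This correction is the expensive part of a federated update, because the inverse of a sum of local matrices is not a sum of local quantities.

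FedNPG-ED (Anonymous, 2026) compresses each local FIM to $q$ eigenpairs and one scalar. That work brings out three features of the problem. First, the useful amount of curvature information depends on the spectral decay. Second, the FIM of a linear actor is a Kronecker product, so all $p$ rows of the gain share one state covariance. Third, the FIM moves with the policy, and the reuse of slowly changing curvature is left there as future work.

These features lead to a single question. Given the spectrum, the number of gradients that share the curvature, and the speed at which the curvature changes, how many bits must *any* method send? We answer it for worst-case local data, up to polylogarithmic factors.

### 1.1 Related Work

**Communication-efficient NPG.** Lan et al. (2023) avoid sending the FIM by using the alternating direction method of multipliers. Jang et al. (2026) restrict the update to a shared random subspace. FedNPG-ED uses spectral truncation. These works analyse particular methods, and we use none of their results.

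**Second-order methods in federated learning.** SHED (Dal Fabbro et al., 2024) sends Hessian eigenpairs incrementally. Keeping a stale matrix for several steps is a classical device (see Doikov et al., 2023). For one quadratic with smallest eigenvalue $1$, Yue et al. (2023) report a cost of $\tilde O(\sum_j\sqrt{\lambda_j})$ using shared random projections. Our bound also caps the $j$-th term at $j/T$, and comes with a converse.

**Sketched preconditioning.** The closest algorithm is the centralised solver of Dereziński & Sidford (2025). It also uses a chain of regularised sketches, an implicit dual space, and the Woodbury identity at the coarsest level. We link the levels by the scaled Newton–Schulz step of Pan & Schreiber (1991), in the spirit of Axelsson & Vassilevski (1989). This keeps the loss over the whole chain polylogarithmic.

**Communication lower bounds.** The bit bounds of Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) are nearly linear in the dimension, and the latter leave the dependence on the condition number open. The quadratic bounds discussed by Vempala et al. (2020) and Ghadiri et al. (2024) concern exact solutions or multiplicative approximation of the residual. The bounds of order $\sqrt\kappa$ in Arjevani & Shamir (2015), Braverman et al. (2020) and Dereziński et al. (2026) restrict the local operations or count oracle queries.

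Our converse builds on three known ideas. Razborov (2003) approximates acceptance probabilities by low-degree polynomials. Arunachalam et al. (2023) and Ellis et al. (2024) analyse large subsets of compact Lie groups through their representations. Barak et al. (2013) give the direct-sum conditioning that we use. To our knowledge, the determinant-tilted input distribution and Lemma 6 are new.

### 1.2 Our Contributions

Under Assumptions 4.1–4.3 (a known spectral envelope, coherence time $T$ and bounded range), we prove the following.

1. FedNPG-ML computes all directions of a run with $\tilde O(\Psi)$ bits per agent and update, counting both uplink and downlink (Theorem 1).
2. Every protocol with relative error at most $1/2$ needs $\tilde\Omega(\Psi)$ uplink bits per update from some agent, provided that the dynamic range is at least $n^{13}$ (Theorem 2).
3. In particular, $p\le n$ linear systems that share one distributed matrix of condition number $\kappa$ cost $\tilde\Theta(n\min\{n,p\sqrt\kappa\})$ bits (Corollary 1).

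**Scope and limitations.** The lower bound uses local matrices that differ substantially between agents. Less communication may suffice when they are all nearly equal. The upper bound uses shared randomness and many short exchanges per update. We do not optimise latency or logarithmic factors.

## 2 PROBLEM STATEMENT

The CS must reproduce the directions of uncompressed FedNPG, to a prescribed accuracy, from as few bits as possible.

### 2.1 Background

**PG and NPG.** For a policy $\pi_\theta$ with FIM $\mathcal F=\mathbb E[\nabla_\theta\log\pi_\theta\,\nabla_\theta\log\pi_\theta^\top]$ and policy gradient (PG) $g$, the natural direction is $\mathcal F^{-1}g$. For a general actor this is one linear system, and we set $n=\dim\theta$ and $p=1$.

**Linear actor.** Let $u=-Kx+\sigma$, with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $\sigma\sim\mathcal N(0,I)$. Then $\mathcal F=\Sigma_K\otimes I$, where $\Sigma_K$ is the stationary state covariance. The natural direction consists of $p$ linear systems with the common matrix $\Sigma_K$.

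### 2.2 Federated Problem Setup

A run has $C$ policy updates and $N\ge2$ agents, and $n\ge2$. At update $k$, agent $i$ holds an $n\times n$ matrix $H_k^{(i)}\succeq0$ and a gradient $G_k^{(i)}\in\mathbb R^{n\times p}$. Sample weights and any damping are absorbed into these quantities. Put

$$H_k=\sum_iH_k^{(i)},\qquad G_k=\sum_iG_k^{(i)},\qquad D_k=H_k^{-1}G_k. \tag{1}$$

Let $\|D\|_H^2=\operatorname{tr}(D^\top HD)$ be the Fisher norm. The CS must output matrices $\widehat D_k$ such that

$$\|\widehat D_k-D_k\|_{H_k}\le\varepsilon\max\{\|D_k\|_{H_k},\,1/\Lambda\}\qquad\text{for all }k\le C. \tag{2}$$

Here $\Lambda$ is the dynamic range of Assumption 4.3, and $1/\Lambda$ is a numerical floor.

A *protocol* is any measurable scheme in which the agents and the CS exchange self-delimiting binary messages. The CS has no input and decides who speaks. Shared randomness and local computation are free. Bits are counted in the worst case over inputs and randomness.

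## 3 PROPOSED COMMUNICATION-EFFICIENT FEDNPG: FEDNPG-ML

Given eigenvalue bounds $\lambda_1\ge\dots\ge\lambda_n\ge1$ and a coherence time $T$, define

$$\Psi=pn+\sum_{j=1}^n\min\{j/T,\;p\sqrt{\lambda_j}\}. \tag{3}$$

We divide the run into windows of $T$ updates. At the start of a window, each agent stores its current matrix as $\bar H^{(i)}$, and we write $\bar H=\sum_i\bar H^{(i)}$. Algorithm 1 in Appendix B summarises the method.

**Multilevel curvature approximation.** Let $L$ be the least positive integer with $p2^L\ge\sqrt{\Psi/T}$. In each window, draw fresh shared matrices $S_\ell\in\mathbb R^{m_\ell\times n}$ for $1\le\ell\le L$, with independent $\mathcal N(0,1/m_\ell)$ entries. Set

$$m_\ell=\Big\lceil64c_1L^2\Big(\frac{5\Psi}{p2^\ell}+\log\frac{3CL}\delta\Big)\Big\rceil,\qquad B_\ell=S_\ell^\top S_\ell\bar H+4^\ell I. \tag{4}$$

The constant $c_1$ comes from Lemma 1, and $\delta$ is the failure probability. The coarsest level is inverted by the Woodbury identity:

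$$M_L=B_L^{-1}=4^{-L}\big(I-S_L^\top(S_L\bar HS_L^\top+4^LI)^{-1}S_L\bar H\big). \tag{5}$$

With $\chi=(8L-1)/(8L+1)$ and $a_L=1$, define for $\ell=L,\dots,1$

$$M_{\ell-1}=\frac{4\chi}{(1+a_\ell)^2}\big((1+a_\ell)M_\ell-M_\ell B_\ell M_\ell\big),\qquad a_{\ell-1}=\frac{\chi^2a_\ell}{(1+a_\ell)^2}. \tag{6}$$

These matrices are never formed. A product with $M_{\ell-1}$ calls $M_\ell$ twice and $B_\ell$ once.

**Global update rule.** Let $\widehat Mv$ be the result of $t_1=\lceil16L\log(16\Lambda)\rceil$ steps of the first iteration below, started at zero:

$$y\leftarrow y+M_0(v-\bar Hy),\qquad\qquad x\leftarrow x+\tfrac12\widehat M(g-H_kx). \tag{7}$$

For each column $g$ of $G_k$, run $t_2=\lceil5\log(2/\varepsilon)\rceil$ steps of the second iteration from zero. The results are the columns of $\widehat D_k$, along which the CS updates the policy.

**Communication accounting.** Once per window, agent $i$ sends $S_L\bar H^{(i)}S_L^\top$. Every other message is a local gradient or one of the products $S_\ell\bar H^{(i)}y$, $\bar H^{(i)}y$ and $H_k^{(i)}y$. The CS broadcasts each sum, so all parties know every iterate. A product with $B_\ell$ thus costs only $m_\ell$ scalars.

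**Computational complexity.** Agents need only FIM–vector products, products with the sketches, and one $m_L\times m_L$ factorisation per window. No eigendecomposition is required.

## 4 THEORETICAL RESULTS

The parameters in the following assumptions are known to all parties.

**Assumption 4.1 (Spectrum).** *For every $k$, $H_k\succeq I$, and the $j$-th largest eigenvalue of $H_k$ is at most $\lambda_j$.*

**Assumption 4.2 (Coherence).** *For an integer $1\le T\le C$, $H_k\preceq2H_{k'}$ whenever $|k-k'|<T$.*

**Assumption 4.3 (Range).** *$\lambda_1\le\Lambda$, and $\|G_k^{(i)}\|_F\le\Lambda$ for all $i,k$.*

Assumption 4.1 measures eigenvalues in units of a known floor, such as the damping. Assumption 4.2 is vacuous for $T=1$.

**Theorem 1 (Cost of FedNPG-ML).** *Let Assumptions 4.1–4.3 hold, let $\varepsilon,\delta\in(0,1)$, and put $\mathcal L=\log\big(NnpC\Lambda/(\varepsilon\delta)\big)$. With probability at least $1-\delta$, FedNPG-ML satisfies (2). Each agent sends and receives $O(C\Psi\mathcal L^6)$ scalars of $O(\mathcal L^2)$ bits each. One update takes $O\big((1+\sqrt{\Psi/T}/p)\mathcal L^3\big)$ exchanges. The inputs may depend on earlier outputs.*

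*Proof.* See Appendix C.3. ∎

**Theorem 2 (Converse for all protocols).** *There is an absolute constant $c>0$ with the following property. Fix any envelope $(\lambda_j)$, any $p$, any $T\le C$, and $\Lambda\ge\max\{\lambda_1,n^{13}\}$. Suppose that a protocol satisfies (2) with $\varepsilon=1/2$ and probability at least $2/3$ on every input obeying Assumptions 4.1–4.3. Then, in the worst case, some agent sends at least*

$$c\,\frac{C\,\Psi}{\log^3(nC)}$$

*bits. This holds even if the downlink is free and each agent receives its whole input sequence in advance.*

*Proof.* See Appendix C.4. ∎

**Remark 1 (Price of an eigenvalue).** Let $q$ be the number of indices with $\lambda_j\ge(j/pT)^2$. Then

$$\Psi=pn+\frac{q(q+1)}{2T}+p\sum_{j>q}\sqrt{\lambda_j}.$$

The leading $q$ directions cost about $q^2$ scalars per window, whereas their eigenvectors would cost $nq$. Each remaining direction is paid for again with every gradient. The overhead $\Psi/(pn)$ depends on $p$ and $T$ only through $pT$. Sharing curvature across action coordinates is therefore worth as much as reusing it over time.

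**Remark 2 (Methods that do not use NPG).** Give agent $i$ the one-step cost $\mathbb E\|(K-K^{(i)})x\|^2$ with $x\sim\mathcal N(0,H^{(i)})$, and put $G^{(i)}=H^{(i)}K^{(i)\top}$. The optimality gap of a common gain $K$ is then $\|K^\top-H^{-1}G\|_H^2$. All inputs used to prove Theorem 2 have this form. Hence the bound for $C=T=1$ applies to any method that quarters the gap of $K=0$ on these problems.

**Guideline.** Refresh a square sketch of side $\tilde O(\sqrt{T\Psi})$ once per coherence time, and handle the rest of the spectrum interactively.

**Corollary 1 (Systems with a shared matrix).** *Let $p\le n$, $I\preceq H\preceq\kappa I$ and $\Lambda\ge\max\{\kappa,n^{13}\}$. Computing $H^{-1}G$ in the sense of (2), with $\varepsilon=1/2$ and probability $2/3$, costs the busiest agent $n\min\{n,p\sqrt\kappa\}$ bits, up to factors polylogarithmic in $N\Lambda$.*

*Proof.* Take $C=T=1$ and $\lambda_j=\kappa$ in both theorems. ∎

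**Closed-loop stability and coherence during training.** Trust-region steps produce coherence in linear control. Let $x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+w_t$ under the linear actor, and assume $\bar W=\operatorname{Cov}(w_t)+\mathbf{BB}^\top\succ0$. Write $\mathbf A_K=\mathbf A-\mathbf BK$. Suppose that $K$ is stabilising, $\Sigma_K\preceq\varrho\bar W$, and $\|(K'-K)^\top\|_{\Sigma_K}^2\le\alpha$, with $\varsigma=3\sqrt{\alpha\varrho}<1$. Cauchy–Schwarz gives, for every $v$,

$$\big|v^\top(\mathbf A_{K'}\Sigma_K\mathbf A_{K'}^\top-\mathbf A_K\Sigma_K\mathbf A_K^\top)v\big|\le(2\sqrt{\alpha\varrho}+\alpha)\,v^\top\bar Wv\le\varsigma\,v^\top\bar Wv.$$

Thus $\Sigma_K-\mathbf A_{K'}\Sigma_K\mathbf A_{K'}^\top$ lies between $(1-\varsigma)\bar W$ and $(1+\varsigma)\bar W$. By Lyapunov's theorem, $K'$ is stabilising and $(1-\varsigma)\Sigma_{K'}\preceq\Sigma_K\preceq(1+\varsigma)\Sigma_{K'}$. As long as the bound $\varrho$ persists, the exact covariances satisfy Assumption 4.2 for every $T\le\lceil1/(6\sqrt{\alpha\varrho})\rceil$.

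## 5 WORKED EXAMPLES

We report no simulations. Table 1 evaluates (3) and compares it with an idealised eigenpair method. That method sends $q$ exact pooled eigenpairs per window and then runs Chebyshev iteration. Its standard cost estimate is $\min_q\{nq/T+pn\sqrt{\lambda_{q+1}}\}$, with $\lambda_{n+1}=1$.

*Table 1: Order of the cost per update, in units of one gradient ($pn$ scalars). Here $x=n/(pT)\ge1$, and $a>0$ is fixed.*

| Spectral envelope | Eigenpair method | $\Psi/(pn)$ |
|---|---|---|
| $\lambda_j=\kappa$ | $\min\{x,\sqrt\kappa\}$ | $\min\{x,\sqrt\kappa\}$ |
| $q$ eigenvalues above $n^2$, the rest $1$ | $1+xq/n$ | $1+x(q/n)^2$ |
| $(n/j)^a$, $a<2$ | $x^{a/(a+2)}$ | $1$ |
| $(n/j)^2$ | $\sqrt x$ | $1+\log x$ |
| $(n/j)^a$, $a>2$ | $x^{a/(a+2)}$ | $x^{(a-2)/(a+2)}$ |

Up to $\sqrt{npT}$ outlying eigenvalues can be handled within a polylogarithmic factor of the cost of the gradient.

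## 6 CONCLUSIONS AND FUTURE WORKS

Under the hypotheses of Theorems 1 and 2, the quantity $\Psi$ determines the worst-case communication of FedNPG directions up to polylogarithmic factors. It identifies when curvature should be sent, when it should be reused, and when it should only be queried.

**Limitations.** We do not determine the optimal number of exchanges, the optimal sum of the uplinks for large $N$, or the cost when all agents sample one distribution.

## A NOTATION

$\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. $\mathcal I(\cdot\,;\cdot)$ denotes mutual information. Integrals over the unitary group $\mathrm U(r)$ use Haar probability measure. The notation $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hides powers of $\mathcal L$.

## B ALGORITHM 1

**Algorithm 1: FedNPG-ML.** For $k=1,\dots,C$:

1. Each agent computes $H_k^{(i)}$ and $G_k^{(i)}$.
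2. If $T$ divides $k-1$, store $\bar H^{(i)}=H_k^{(i)}$, draw $S_1,\dots,S_L$, and aggregate $S_L\bar HS_L^\top$.
3. Aggregate $G_k$. Run (7) on its columns in parallel, applying $M_0$ through (5) and (6).
4. Output $\widehat D_k$ and update the policy.

## C THEORETICAL PROOFS

### C.1 Technical Lemmas

**Lemma 1** (Koltchinskii & Lounici, 2017). *There is an absolute constant $c_1\ge1$ with the following property. Let $Y$ be symmetric with $\|Y\|\le1$, and let $\sigma\in(0,1)$ and $t\ge1$. Suppose that $S$ has $m\ge c_1\sigma^{-2}(\operatorname{tr}Y^2+t)$ rows and independent $\mathcal N(0,1/m)$ entries. Then $\|Y(S^\top S-I)Y\|\le\sigma$ with probability at least $1-e^{-t}$.*

**Lemma 2.** *We have $2^L\le2+2\sqrt{\Psi/T}/p$, so $L=O(\log n)$ and $2^L\le3\Psi/p$. For $1\le\ell\le L$,*

$$\sum_j\frac{\lambda_j}{\lambda_j+4^\ell}\le\frac{5\Psi}{p2^\ell}.$$

*Proof.* The first claims follow from the minimality of $L$ and from $pn\le\Psi\le pn+n^2$. If $L=1$, the sum is at most $n\le\Psi/p$.

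Otherwise $p2^\ell\le2\sqrt{\Psi/T}$, so the indices $j\le pT2^\ell$ contribute at most $pT2^\ell\le4\Psi/(p2^\ell)$. Every other term is at most

$$\min\{1,2^{-\ell}\sqrt{\lambda_j}\}\le\frac{\min\{j/T,\,p\sqrt{\lambda_j}\}}{p2^\ell}.\qquad∎$$

**Lemma 3 (Discrete Bernstein inequality).** *Let $\zeta=e^{2\pi\mathrm i/r}$. Let $\phi:\mathbb Z_r\to\mathbb C$ be a linear combination of the functions $s\mapsto\zeta^{ms}$ with $|m|\le\bar m$, where $4\bar m<r$. Then $|\phi(1)-\phi(0)|\le27(\bar m/r)\max|\phi|$.*

*Proof.* Give $\mathbb Z_r$ the uniform probability measure. Put $e_a(s)=\sum_{|m|\le a}\zeta^{ms}$ and $\mathcal K=e_{\bar m}e_{2\bar m}/(2\bar m+1)$. The Fourier coefficients of $\mathcal K$ equal $1$ for $|m|\le\bar m$, so $\phi=\mathcal K*\phi$.

For $a\le2\bar m$, Parseval's identity gives $\|e_a\|_2=\sqrt{2a+1}$ and $\|e_a(\cdot+1)-e_a\|_2\le(2\pi a/r)\sqrt{2a+1}$. Cauchy–Schwarz then gives $\|\mathcal K(\cdot+1)-\mathcal K\|_1\le6\sqrt2\pi\bar m/r\le27\bar m/r$. ∎

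**Lemma 4 (Packing blocks).** *Let $\lambda'_1\ge\dots\ge\lambda'_n\ge0$, and let $r_0\ge1$ be an integer. There is a possibly empty list of integers $r_b\ge r_0$ such that $j_b=4(r_1+\dots+r_b)\le n$, $r_b^2\le\lambda'_{j_b}$, and*

$$\sum_j\min\{j,\sqrt{\lambda'_j}\}\le40\sum_br_b^2+4r_0n.$$

*Proof.* Put $j_0=0$. Let $r_b$ be the largest positive integer $r$ with $j_{b-1}+4r\le n$ and $r^2\le\lambda'_{j_{b-1}+4r}$, or zero if there is none. The sequence is non-increasing. Keep its terms $r_1,\dots,r_{\bar b}$ that are at least $r_0$.

Maximality gives $\sqrt{\lambda'_j}<r_b+1$ for $j\ge j_b+4$. For $1\le b\le\bar b$, the indices $j_b+4\le j<j_{b+1}+4$ therefore contribute at most $8r_b^2$. Each index $j\ge j_{\bar b+1}+4$ contributes at most $r_0$. The indices $j<j_1+4$ contribute at most $32r_1^2$ in total if $\bar b\ge1$, and at most $4r_0$ each otherwise. ∎

### C.2 Key Lemmas

The hard inputs contain a hole in the spectrum of a random unitary matrix. A linear solver notices when the hole moves by one eigenvalue spacing. We show that a short transcript does not.

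Let $r\ge2$ and $\zeta=e^{2\pi\mathrm i/r}$. For $s\in\mathbb Z_r$, let $\mathbb P_s$ be the law on $\mathrm U(r)^2$ with density

$$h_s(U,V)=\frac{|\det(I-\zeta^sU^*V)|^2}{r+1}.$$

Expanding the determinant in the $r+1$ orthonormal characters of the exterior powers shows that $h_s$ integrates to one. Both marginals are Haar, and $h_s\le4^r$.

Let $F_U$ be the real symmetric matrix of the form $(x,y)\mapsto r^2\|y-Ux\|^2$ on $\mathbb C^{2r}\cong\mathbb R^{4r}$. Put $F=F_U+F_V$, so that $0\preceq F\preceq4r^2I$.

**Lemma 5 (The inverse detects the hole).**

*(a) For every $s$ and $\nu\ge1$, $\ \mathbb E_s\exp\big(\tfrac14\operatorname{tr}(I+F/\nu)^{-1}\big)\le e^{2\sqrt\nu}$.*

*(b) Let $\xi\sim\mathcal N(0,I_{4r})$ be independent of $(U,V)$. Put $z=\xi^\top(I+F)^{-1}\xi$ and $o^*=\min\{z/1800,1\}$. Then $\mathbb E_1o^*-\mathbb E_0o^*\ge\gamma_0:=1/18000$.*

*Proof.* Let $e^{\mathrm i\theta_j}$ be the eigenvalues of $U^*V$. The eigenvalues of $F$ are $r^2(2\pm|1+e^{\mathrm i\theta_j}|)$, each counted twice. Hence $\operatorname{tr}(I+F/\nu)^{-1}=\sum_j\varphi(\theta_j)$, where

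$$\varphi(\theta)=\frac{4\nu(\nu+2r^2)}{\nu^2+4\nu r^2+2r^4(1-\cos\theta)}=\bar\varphi\sum_{m\in\mathbb Z}\rho^{|m|}e^{\mathrm im\theta},$$

$$\bar\varphi=4\sqrt{\frac\nu{\nu+4r^2}},\qquad\frac{1-\rho}{1+\rho}=\frac{\sqrt{\nu^2+4\nu r^2}}{\nu+2r^2}.$$

Under $\mathbb P_0$, Weyl's integration formula gives the angles a density proportional to

$$\prod_j|1-e^{\mathrm i\theta_j}|^2\prod_{j<l}|e^{\mathrm i\theta_j}-e^{\mathrm i\theta_l}|^2.$$

This is the determinantal process of the projection onto polynomials of degree at most $r$ that vanish at $1$ (see Hough et al., 2006). Its intensity with respect to $d\theta/2\pi$ is

$$r+1-\sum_{|m|\le r}\Big(1-\frac{|m|}{r+1}\Big)e^{\mathrm im\theta}\;\le\;r+1. \tag{8}$$

Under $\mathbb P_s$ the process is rotated by $-2\pi s/r$.

(a) By Hadamard's inequality, the correlation functions are at most products of intensities. Since $0\le\varphi\le4$, we have $e^{\varphi/4}-1\le\varphi/2$. Therefore

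$$\mathbb E_s\prod_je^{\varphi(\theta_j)/4}\le\exp\Big(\mathbb E_s\sum_j\big(e^{\varphi(\theta_j)/4}-1\big)\Big)\le e^{(r+1)\bar\varphi/2}\le e^{2\sqrt\nu}.$$

(b) Take $\nu=1$. Then $\bar\varphi\ge1.9/r$ and $\rho\ge(r-1)/(r+1)$, so $\rho^r\ge1/9$. By (8),

$$\mathbb E_1z-\mathbb E_0z=2\bar\varphi\sum_{m=1}^r\rho^m\Big(1-\frac m{r+1}\Big)\Big(1-\cos\frac{2\pi m}r\Big)\ge2\cdot\frac{1.9}r\cdot\frac19\cdot\frac r2>\frac15.$$

The factor $r/2$ comes from pairing $m$ with $r-m$.

Part (a) and the inequality $y^2\le32e^{y/4}$ give $\mathbb E_sz^2\le3\,\mathbb E_s(\operatorname{tr}(I+F)^{-1})^2\le720$. Since $(z-1800)_+\le z^2/7200$, truncation at $1800$ lowers each mean by at most $1/10$. ∎

Let $\mathcal R_d$ be the set of irreducible unitary representations of $\mathrm U(d)$ with highest weight $(1^a,0^{d-a-b},(-1)^b)$. We label such a representation by $(a,b)$ and call $a-b$ its *charge*. We use three standard facts (Goodman & Wallach, 2009).

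- All weights of $(a,b)$ lie in $\{-1,0,1\}^d$ and have coordinate sum $a-b$.
- Its restriction to $\mathrm U(d-1)$ is multiplicity-free. The components are among $(a,b)$, $(a-1,b)$, $(a,b-1)$ and $(a-1,b-1)$, on which the last weight coordinate is $0$, $1$, $-1$ and $0$ respectively.
- The representation $\bigwedge^a\otimes\overline{\bigwedge^b}$ is a multiplicity-free sum of members of $\mathcal R_d$ of charge $a-b$.

**Lemma 6 (Large sets have little Fourier mass at intermediate charge).** *For every $\vartheta\in(0,1/27]$ there is $c_\vartheta>0$ such that the following holds for all large $r$. Let $0\le f\le e^{c_\vartheta r^2}$ on $\mathrm U(r)$, with $\int f\le1$. Put $\hat f(\pi)=\int f(U)\pi(U)\,dU$. If $\vartheta r\le|m|\le(1-\vartheta)r$, then*

$$\sum_{\pi\in\mathcal R_r\text{ of charge }m}\|\hat f(\pi)\|_F^2\le e^{-\vartheta^2r/64}.$$

*Proof.* For a function $\psi=\sum_{\pi\in\mathcal R_d}\operatorname{tr}(Z_\pi\pi(\cdot))$, define $[\psi]^2=\sum_\pi\|Z_\pi\|_F^2$. We follow this norm while exposing a Haar matrix one column at a time.

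*Step 1: One column.* For $d\ge2$ and $Q\in\mathrm U(d)$, let $\psi_Q(U')=\psi(Q(U'\oplus1))$ on $\mathrm U(d-1)$. Its coefficient at $\varpi\in\mathcal R_{d-1}$ is

$$\sum_{\pi\supset\varpi}J_{\pi\varpi}^*Z_\pi\pi(Q)J_{\pi\varpi}, \tag{9}$$

where $J_{\pi\varpi}$ is the isometric inclusion of $\varpi$ in $\pi$. The sum has at most four terms, so $[\psi_Q]\le2[\psi]$. Right multiplication of $Q$ by an element of $\mathrm U(d-1)$ multiplies (9) by a unitary matrix. Hence $[\psi_Q]$ depends only on the last column $x$ of $Q$.

Given unit vectors $x,x'$, choose $R$ with $Rx=x'$ that acts as an element of $\mathrm{SU}(2)$ on a plane containing both, and trivially on its complement. If its eigenvalues on the plane are $e^{\pm\mathrm i\omega}$, then $\|x-x'\|=|e^{\mathrm i\omega}-1|$. The eigenvalues of $\pi(R)$ have the form $e^{\mathrm ij\omega}$ with $|j|\le2$. Thus $\|\pi(R)-I\|\le2\|x-x'\|$. Comparing (9) at $Q$ and at $RQ$ shows that $[\psi_Q]$ is $4[\psi]$-Lipschitz in $x$.

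For Haar $Q$, Schur orthogonality gives

$$\mathbb E[\psi_Q]^2=\sum_\pi\sum_{\varpi\subset\pi}\frac{\dim\varpi}{\dim\pi}\|J_{\pi\varpi}^*Z_\pi\|_F^2\le[\psi]^2. \tag{10}$$

This improves at intermediate charge. Let $w_\pm$ be the fraction of $\dim\pi$ on which the last weight coordinate is $\pm1$. Permutation symmetry gives $w_+-w_-=(a-b)/d$. If this number lies in $[\vartheta/2,1-\vartheta/2]$, then $\vartheta/2\le w_+\le1-\vartheta/4$. Since $w_+$ belongs to a single component, every ratio $\dim\varpi/\dim\pi$ is then at most $1-\vartheta/4$. The same holds for the corresponding negative charges.

*Step 2: High moments.* Let $\psi$ be a function on $\mathrm U(r)$ that involves only charge $m$. Take independent Haar matrices $Q_d\in\mathrm U(d)$, and set

$$\psi_r=\psi,\qquad\psi_{d-1}=(\psi_d)_{Q_d},\qquad Y_d=[\psi_{d-1}]/[\psi_d],$$

with $0/0=0$. Then $\psi_1(Q_1)$ has the law of $\psi(U)$ for Haar $U$, and $|\psi_1|\le\sqrt3\,[\psi_1]$.

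Condition on $\psi_d$. Step 1 gives $Y_d\le2$ and $\mathbb EY_d\le1$. All charges in $\psi_d$ are within $r-d$ of $m$. If $r-d\le\vartheta r/4$, their absolute values lie in $[\vartheta d/2,(1-\vartheta/2)d]$, and so $\mathbb EY_d\le1-\vartheta/8$. This applies to at least $\vartheta r/4$ values of $d$.

A $4$-Lipschitz function $Y$ on the sphere $\mathbb S^{2d-1}$ satisfies $\mathbb Ee^{u(Y-\mathbb EY)}\le e^{4u^2/(d-1)}$ (Ledoux, 2001). As $Y^u\le e^{u(Y-1)}$, we obtain, still conditionally,

$$\mathbb EY_d^u\le\exp\Big(-u(1-\mathbb EY_d)+\frac{4u^2}{d-1}\Big).$$

Let $1\le u\le r/2$ be an integer. Use this estimate for $d>u$, and use $Y_d\le2$ for $d\le u$. The result is

$$\|\psi\|_{L^u}\le[\psi]\exp\Big(u\big(5+4\log(r/u)\big)-\frac{\vartheta^2r}{32}\Big).$$

Take $u=\lceil\eta r\rceil$, with $\eta>0$ sufficiently small in terms of $\vartheta$. For large $r$, this gives $\|\psi\|_{L^u}\le e^{-\vartheta^2r/64}[\psi]$.

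*Step 3: Duality.* Put $c_\vartheta=\eta\vartheta^2/128$. Hölder's inequality gives

$$\Big|\int f\psi\Big|\le\Big(\int f|\psi|^u\Big)^{1/u}\le e^{c_\vartheta r^2/u}\|\psi\|_{L^u}\le e^{-\vartheta^2r/128}[\psi].$$

Choose $Z_\pi=\hat f(\pi)^*$ for the representations of charge $m$. Then $\int f\psi=[\psi]^2$, and the claim follows. ∎

**Lemma 7 (Locating the hole needs information).** *Let $\vartheta\in(0,1/27]$, and let $r$ be large in terms of $\vartheta$. Let $\Pi$ take finitely many values, with*

$$\Pr[\Pi=\tau\mid U,V]=\alpha_\tau(U)\beta_\tau(V),\qquad0\le\alpha_\tau,\beta_\tau\le1.$$

*Let $\mathcal I=\mathcal I(\Pi;U,V)$ under $\mathbb P=(\mathbb P_0+\mathbb P_1)/2$. Then every function $o(\Pi)\in[0,1]$ satisfies*

$$|\mathbb E_1o-\mathbb E_0o|\le30\vartheta+\frac{2(\mathcal I+7r)}{c_\vartheta r^2}.$$

*Proof.* Let $\mathbb Q$ be the joint law when $U,V$ are independent and Haar. Write $\bar\alpha_\tau=\int\alpha_\tau$ and $\bar\beta_\tau=\int\beta_\tau$. Then $\mathbb Q[\Pi=\tau]=\bar\alpha_\tau\bar\beta_\tau$, and we ignore values of probability zero. Put

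$$\ell_1=\log\frac{\alpha_\Pi(U)}{\bar\alpha_\Pi},\qquad\ell_2=\log\frac{\beta_\Pi(V)}{\bar\beta_\Pi}.$$

We have $\mathbb Q[\ell_i<-y]\le e^{-y}$ and $\mathbb P\le4^r\mathbb Q$. Hence $\mathbb E(\ell_i)_-\le r\log4+1$. Also,

$$\mathbb E(\ell_1+\ell_2)=\mathcal I+\mathrm{KL}(\mathbb P_\Pi\|\mathbb Q_\Pi)\le\mathcal I+r\log4.$$

It follows that $\mathbb E(\ell_1)_++\mathbb E(\ell_2)_+\le\mathcal I+7r$. By Markov's inequality,

$$\mathbb P[\max\{\ell_1,\ell_2\}>c_\vartheta r^2]\le\frac{\mathcal I+7r}{c_\vartheta r^2}. \tag{11}$$

Obtain $\alpha'_\tau$ by setting $\alpha_\tau$ to zero wherever it exceeds $e^{c_\vartheta r^2}\bar\alpha_\tau$, and define $\beta'_\tau$ likewise. Put

$$\phi(s)=\sum_\tau o(\tau)\iint\alpha'_\tau(U)\beta'_\tau(V)h_s(U,V)\,dU\,dV.$$

Then $0\le\phi(s)\le1$ for every $s\in\mathbb Z_r$. Moreover, $\sum_{s=0}^1|\phi(s)-\mathbb E_so|$ is at most twice the bound in (11).

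Now expand the determinant in exterior powers. At most $r+1$ pairs $(a,b)$ have a given difference, so

$$h_s(U,V)=\sum_{|m|\le r}\zeta^{ms}\sum_{\pi\in\mathcal R_r\text{ of charge }m}c_\pi\operatorname{tr}\big(\pi(U)^*\pi(V)\big),\qquad|c_\pi|\le1.$$

Apply Lemma 6 to $\alpha'_\tau/\bar\alpha_\tau$ and $\beta'_\tau/\bar\beta_\tau$. By Cauchy–Schwarz and $\sum_\tau\bar\alpha_\tau\bar\beta_\tau=1$, each frequency with $\vartheta r\le|m|\le(1-\vartheta)r$ contributes at most $e^{-\vartheta^2r/64}$ to $\phi$. For large $r$, these frequencies together contribute at most $\vartheta$.

Every other frequency is congruent modulo $r$ to one of absolute value at most $\vartheta r$. Their sum is bounded by $1+\vartheta$. Lemma 3 gives $|\phi(1)-\phi(0)|\le27\vartheta(1+\vartheta)+2\vartheta\le30\vartheta$. ∎

**Lemma 8 (Direct sum).** *There are absolute constants $r_0$ and $c_2>0$ with the following property. For finitely many sizes $r_b\ge r_0$, independently draw a uniform bit $s_b$ and a pair $(U_b,V_b)\sim\mathbb P_{s_b}$ in $\mathrm U(r_b)^2$. One party holds all the $U_b$ and another holds all the $V_b$. Suppose that a public-coin protocol with at most $\mathcal B'$ bits has outputs $o_b\in[0,1]$, determined by the transcript and the coins, such that*

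$$\mathbb E[o_b\mid s_b=1]-\mathbb E[o_b\mid s_b=0]\ge\gamma_0/2\qquad\text{for all }b.$$

*Then $\mathcal B'\ge c_2\sum_br_b^2$.*

*Proof.* Let $\Pi$ be the transcript and $W_b=(U_{<b},V_{>b})$. All information terms below are conditioned on the coins.

For fixed coins, the inputs that produce a given transcript form a rectangle. Given $W_b$, the lists $U_{>b}$ and $V_{<b}$ are independent of each other and of block $b$. So the conditional law of $\Pi$ has the product form of Lemma 7.

Apply that lemma with $\vartheta=\gamma_0/120$, and average over $W_b$ and the coins. This gives

$$\mathcal I_b:=\mathcal I(\Pi;U_b,V_b\mid W_b)\ge\gamma_0c_\vartheta r_b^2/8-7r_b.$$

Write $\mathbf U,\mathbf V$ for the full lists. The chain rule and the independence of the blocks give

$$\begin{aligned}\mathcal I_b&\le\mathcal I(\Pi;U_b\mid V_b,W_b)+\mathcal I(\Pi;V_b\mid U_b,W_b)+\mathcal I(U_b;V_b)\\&\le\mathcal I(\Pi;U_b\mid U_{<b},\mathbf V)+\mathcal I(\Pi;V_b\mid V_{>b},\mathbf U)+2r_b.\end{aligned}$$

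Each of the first two terms sums over $b$ to at most $\mathcal B'$. Thus $2\mathcal B'\ge\sum_b(\gamma_0c_\vartheta r_b^2/8-9r_b)$, which proves the claim for large $r_0$. ∎

### C.3 Proof of Theorem 1

*Step 1: The sketches.* Put $\sigma=1/(8L)$, so that $\chi=(1-\sigma)/(1+\sigma)$. Define $A_0=\bar H+I$ and, for $\ell\ge1$,

$$A_\ell=\bar H^{1/2}B_\ell\bar H^{-1/2}=\bar H^{1/2}S_\ell^\top S_\ell\bar H^{1/2}+4^\ell I.$$

Apply Lemmas 1 and 2 with $Y=\bar H^{1/2}(\bar H+4^\ell I)^{-1/2}$. The sketches are drawn after $\bar H$ is fixed. Hence, with probability at least $1-\delta$, all windows and levels satisfy

$$(1-\sigma)(\bar H+4^\ell I)\preceq A_\ell\preceq(1+\sigma)(\bar H+4^\ell I). \tag{12}$$

The rest of the proof is deterministic on this event. In particular, it allows adaptive inputs. From (12),

$$\tfrac\chi4A_{\ell-1}^{-1}\preceq A_\ell^{-1}\preceq\chi^{-1}A_{\ell-1}^{-1}. \tag{13}$$

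*Step 2: Convergence.* Let $\widetilde M_\ell=\bar H^{1/2}M_\ell\bar H^{-1/2}$. We claim that this matrix is symmetric and that

$$a_\ell A_\ell^{-1}\preceq\widetilde M_\ell\preceq A_\ell^{-1}.$$

This holds with equality for $\ell=L$. The polynomial $4y(1+a)^{-2}(1+a-y)$ maps $[a,1]$ into $[4a/(1+a)^2,1]$. Apply it to $A_\ell^{1/2}\widetilde M_\ell A_\ell^{1/2}$. By (6), $\widetilde M_{\ell-1}$ is symmetric and

$$\frac{4\chi a_\ell}{(1+a_\ell)^2}A_\ell^{-1}\preceq\widetilde M_{\ell-1}\preceq\chi A_\ell^{-1}.$$

Now (13) completes the induction.

We have $1/a_{\ell-1}\le\chi^{-2}(1/a_\ell+3)$ and $\chi^{-2L}\le e^{4/7}<2$. Therefore $a_0\ge1/(8L)$. Since $\bar H\succeq I$, the matrix $\bar HM_0=\bar H^{1/2}\widetilde M_0\bar H^{1/2}$ is symmetric with spectrum in $[1/(16L),1]$.

The first iteration in (7) gives $I-\bar H\widehat M=(I-\bar HM_0)^{t_1}$. Hence $\|\widehat M-\bar H^{-1}\|\le1/(16\Lambda)$. By Assumption 4.2,

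$$\big\|I-\tfrac12H_k^{1/2}\widehat MH_k^{1/2}\big\|\le\tfrac34+\tfrac1{32}<\tfrac45.$$

In exact arithmetic, the second iteration therefore ends with relative Fisher error at most $\varepsilon/2$.

*Step 3: Counting.* One product with $M_0$ calls $M_\ell$ exactly $2^\ell$ times. It uses $O(2^L)$ exchanges and, by Lemma 2, at most

$$2\sum_\ell2^\ell m_\ell=O(\mathcal L^3\Psi/p)$$

scalars. A full product costs $n\le\Psi/p$. Each of the $p$ columns needs $O(t_1t_2)=O(\mathcal L^3)$ products, so an update costs $O(\Psi\mathcal L^6)$ scalars. The columns run in parallel, which gives the stated number of exchanges.

Since $\Psi/(p2^L)\le\sqrt{T\Psi}$, a refresh costs $m_L^2=O(T\Psi\mathcal L^6)$ scalars. There are at most $2C/T$ refreshes.

*Step 4: Finite precision.* Agents round each transmitted entry to a multiple of $\eta$. The CS adds and broadcasts exactly, so all parties still hold identical iterates.

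On the event (12), $\|S_\ell\|^2\le2(1+4^\ell)$ and $\|M_\ell\|\le\sqrt\Lambda$. Also $0\preceq H_k^{(i)}\preceq\Lambda I$, and the matrix inverted on the right of (5) is at least $I$. Thus one number $\Gamma=e^{O(\mathcal L)}$ bounds $N$, $t_1$, $t_2$, all dimensions and all matrix norms involved.

Say that a routine has error $E$ if, on every input $y$, its output is within $E(1+\|y\|)$ of the exact output. For the small $\eta$ chosen below, products with $\bar H$, $H_k$, $B_\ell$ and $M_L$ have error $\Gamma^{O(1)}\eta$. Combining boundedly many routines of error $E\le1$, as in (6), gives error $\Gamma^{O(1)}E$. So $M_0$ has error $\Gamma^{O(L)}\eta$.

The two iterations in (7) contract the norms $\|\bar H\,\cdot\|$ and $\|\cdot\|_{H_k}$ respectively. Both norms are within a factor $\Gamma$ of the Euclidean norm. By induction, the iterates stay bounded by $\Gamma^{O(1)}$, and rounding errors accumulate additively in these norms. The final additional Fisher error is $\Gamma^{O(L)}\eta$. It is at most $\varepsilon/(2\Lambda)$ when $\eta=\Gamma^{-cL}$ for a large constant $c$.

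Vectors grow by at most $\Gamma^{O(1)}$ per level. Every transmitted number therefore fits in $O(L\log\Gamma)=O(\mathcal L^2)$ bits. Outside the event (12), an overflow aborts the protocol. ∎

### C.4 Proof of Theorem 2

Agents $3,\dots,N$ receive zero inputs, and we make all randomness public. Their messages and those of the CS are then determined by the coins and the messages of agents 1 and 2. We thus have a two-party protocol. Let $\mathcal B$ be its worst-case length on admissible inputs, and cut it off at that length on other inputs. One of the two agents sends at least $\mathcal B/2$ bits in the worst case.

*Step 1: The gradient term.* Give each of the two agents the matrix $I/2$. Give agent 1 independent gradients, uniform in the unit Frobenius ball, and give agent 2 zero gradients. Any fixed output sequence satisfies (2) with probability at most $2^{-Cpn}$. So $2/3\le2^{\mathcal B-Cpn}$, and hence

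$$\mathcal B\ge Cpn. \tag{14}$$

Put $P=pT$ and $t=\log(3n^2C)$. If $P>n$, then $\Psi\le2pn$. If $t>n$, then $\Psi\le2pnt$. In both cases (14) suffices, so assume $P,t\le n$.

*Step 2: A hard window.* Call $P$ *large* if $P\ge64c_1t$. Set $\nu=(P/(64c_1))^2$ in that case, and $\nu=1$ otherwise. Apply Lemma 4 to $\lambda'_j=\nu(\lambda_j-5)_+/12$, with a sufficiently large absolute constant $r_0$. Since $P/\sqrt\nu\le64c_1t$, we have $P\sqrt{\lambda_j}\le3P+O(t)\sqrt{\lambda'_j}$. Therefore

$$T\Psi=Pn+\sum_j\min\{j,P\sqrt{\lambda_j}\}\le O(t)\Big(Pn+\sum_br_b^2\Big). \tag{15}$$

If there are no blocks, (14) again suffices. Otherwise $n\ge4r_0$ is large.

For each block of size $r$, independently draw a uniform bit $s$ and a pair $(U,V)\sim\mathbb P_s$. Also draw an independent public matrix $S\in\mathbb R^{P\times4r}$ with independent $\mathcal N(0,1/P)$ entries. Define

$$\mathsf H=\begin{cases}2S^\top S+2(I+F)/\nu&\text{if }P\text{ is large},\\ I+F&\text{otherwise.}\end{cases}$$

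The public low-rank term lifts the few small eigenvalues of $(I+F)/\nu$. The $P$ right-hand sides will let the CS remove it again.

With probability at least $1-3e^{-t}$,

$$I\preceq\mathsf H\preceq(5+12r^2/\nu)I\qquad\text{and}\qquad\|S\|\le n. \tag{16}$$

The bound on $S$ follows from the Gaussian estimate $\sqrt P\|S\|\le\sqrt P+\sqrt{4r}+\sqrt{2t}$, which fails with probability at most $e^{-t}$. The bounds on $\mathsf H$ are immediate unless $P$ is large.

If $P$ is large, Lemma 5(a) gives $\operatorname{tr}(I+F/\nu)^{-1}\le8\sqrt\nu+4t$, except with probability $e^{-t}$. Since $P\ge4c_1(8\sqrt\nu+5t)$, Lemma 1 applies with $Y=(I+F/\nu)^{-1/2}$ and $\sigma=1/2$. Except with a further probability $e^{-t}$, it yields

$$\tfrac12(I+F/\nu)\preceq S^\top S+F/\nu\preceq\tfrac32(I+F/\nu),$$

which proves (16).

Place the blocks $\mathsf H$ along the diagonal and pad with the identity to obtain $H$. On (16), $I\preceq H\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\|H\|\le n^2$. Agent 1 holds the terms containing $F_U$, and agent 2 holds those containing $F_V$. They split the public terms equally.

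Stack the matrices $S^\top$ and pad with zeros to obtain an $n\times P$ matrix of Frobenius norm at most $n^2$. A *hard window* keeps $H$ fixed for $T$ updates. It gives agent 1 these $P$ columns as gradients, $p$ at a time.

*Step 3: A hard run.* Let $J=\lceil2\log_2n\rceil$. Between two independent hard windows with matrices $H$ and $H'$, insert $2J-1$ windows with zero gradients and matrices $(1-w)H+wH'$, where

$$w=2^{-J},\dots,\tfrac14,\tfrac12,\tfrac34,\dots,1-2^{-J}.$$

Each agent interpolates its own share. After the last hard window, keep the matrix fixed and use zero gradients. The run contains $E\ge C/(4JT)$ hard windows.

There are at most $nC$ blocks in total. So (16) holds for all of them with probability at least $1-1/n$. On this event, the matrices of consecutive windows are within a factor of two in the semidefinite order, because $I\preceq H,H'\preceq2^JI$. They also lie between $I$ and $\operatorname{diag}(\lambda_j)$. Assumptions 4.1–4.3 therefore hold.

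*Step 4: Raising the accuracy.* Keep public approximations $X_k$ of $D_k$, initially zero. Make $R=\lceil50\log n\rceil$ passes with fresh coins. In each pass, run the protocol on the same matrices, with local gradients $G_k^{(i)}-H_k^{(i)}X_k$. Add its $k$-th output to $X_k$ to obtain a candidate.

Discard a candidate whose Frobenius norm exceeds $2n^2$. Otherwise, both agents report

$$\operatorname{tr}\big(X^\top H_k^{(i)}X-2G_k^{(i)\top}X\big)$$

to within $n^{-26}$, for both the old value and the candidate. The CS keeps the one with the smaller reported total. This takes $O(C\log n)$ bits per pass. By (14), the whole procedure uses $O(\mathcal B\log n)$ bits.

Work on the event of Step 3. All local gradients have norm at most $n^2+2n^4\le\Lambda$. Each pass thus succeeds with conditional probability at least $2/3$.

Let $\Phi_k=\|X_k-D_k\|_{H_k}^2$, which is initially at most $n^4$. No pass increases it by more than $4n^{-26}$. In a successful pass no candidate is discarded for its norm, and the new value is at most $\Phi_k/4+5n^{-26}$.

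By Hoeffding's inequality, at least $R/2$ passes succeed, except with probability $e^{-R/18}\le1/n$. In that case every $k$ ends with

$$\|X_k-D_k\|_F^2\le\Phi_k\le2^{-R}n^4+5Rn^{-26}\le n^{-24}.$$

*Step 5: Decoding.* The CS now knows every $\mathsf H^{-1}S^\top$ to within $n^{-12}$. Let $\xi=\sqrt P\,S^\top e_1$, a standard Gaussian vector. The statistic of Lemma 5(b) is

$$z=P\big(S(I+F)^{-1}S^\top\big)_{11}.$$

If $P$ is not large, the CS reads it off directly. Otherwise it uses the Woodbury identity

$$\big(I-2S\mathsf H^{-1}S^\top\big)^{-1}=I+\nu S(I+F)^{-1}S^\top.$$

The right side has norm at most $2n^4$, and the matrix inverted on the left is known to within $2n^{-11}$. Its inverse is thus known to within $16n^{-3}$. In both cases the CS obtains $z$ to within $1/n$.

Divide this estimate by $1800$ and clip it to $[0,1]$, giving an output $o$. Including both failure events, $\mathbb E|o-o^*|\le3/n$. By Lemma 5(b), every block of every hard window satisfies

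$$\mathbb E[o\mid s=1]-\mathbb E[o\mid s=0]\ge\gamma_0-6/n\ge\gamma_0/2.$$

Apply Lemma 8 to all these blocks together. It gives $E\sum_br_b^2=O(\mathcal B\log n)$, and so $(C/T)\sum_br_b^2=O(\mathcal B\log^2n)$. Combining this with (14) and (15),

$$C\Psi\le O(t)\Big(Cpn+\frac CT\sum_br_b^2\Big)=O\big(\mathcal B\log^3(nC)\big).\qquad∎$$
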